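# An instance-dependent iteration bound for full-Newton step interior-point algorithms in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay and Takács proved that their full-Newton step algorithm solves a linear optimization problem with $n$ variables to accuracy $\epsilon$ in $O(\sqrt n\,L)$ iterations, where $L$ is of order $\log(n/\epsilon)$. We keep their search direction and let the update parameter depend on the iterate. From a strictly feasible point near the central path, the algorithm then needs $O(L+\sqrt{KL})$ iterations, where $K\le n(1+L/2)$ measures the complexity of the central path. If each iteration also solves two trust-region subproblems, an exact optimal solution is found, and the number of iterations is at most a logarithmic factor times the sum of the straight line complexities of the variables. This removes a factor $\sqrt n$ from the bound of Allamigeon, Dadush, Loho, Natura and Végh. In particular, $O(mn\log(n\kappa^*))$ such iterations suffice, where $m$ is the number of equations and $\kappa^*$ is the optimal circuit imbalance of the constraint matrix.

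**Keywords** Interior-point algorithm · Linear optimization · Full-Newton step · Adaptive update · Straight line complexity · Circuit imbalance

## 1 Introduction

The number of iterations of interior-point methods (IPMs) for linear optimization (LO) has been studied since the work of Karmarkar [8]. The classical bound for path-following methods is $O(\sqrt n\,L)$, where $L$ is the logarithm of the required reduction of the duality gap; see Roos et al. [16]. Lee and Sidford [10] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors. Song and Zhang [17] recently reduced these factors in the parameter of the corresponding barrier.

Darvay [6] obtained search directions from algebraic transformations of the centering equation. Darvay and Takács [7] introduced a second type of transformation. Starting from $x^0=s^0=e$, their algorithm needs at most $\lceil12\sqrt n\log((n+4)/\epsilon)\rceil$ full-Newton steps. Later choices of the transformation, such as that of Zaoui et al. [20], led to bounds of the same order. These bounds do not distinguish easy instances from hard ones.

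Adaptive methods, such as that of Mizuno et al. [11], can make this distinction. Sonnevend et al. [18] related their iteration count to a curvature integral of the central path. Vavasis and Ye [19] gave a bound that depends only on the constraint matrix. In terms of the optimal circuit imbalance $\kappa^*$, Monteiro and Tsuchiya [12] proved the bound $O(n^{3.5}\log(n\kappa^*)+n^2\log(2+L))$ for the method of [11]. Lan et al. [9] removed the second term by using trust-region steps. Dadush et al. [3] obtained $O(n^{2.5}\log n\,\log(n\kappa^*))$.

Allamigeon et al. [2] introduced the straight line complexity $\mathrm{SLC}_\eta(f_i)$ of the $i$-th variable, which is recalled in Sect. 3. For every $0<\eta\le1$, their IPM finds an optimal solution in
$$O\Big(\sqrt n\,\log\frac n\eta\,\sum_{i=1}^n\mathrm{SLC}_\eta(f_i)\Big)\tag{1}$$
iterations. To our knowledge this is the best bound of its kind, and it is the one used in the recent paper [4]. Dadush et al. [5] showed that trust-region steps follow the narrow neighbourhood of the central path with an essentially optimal number of iterations. They also gave a wide-neighbourhood method with a better running time than that of [2].

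In this paper we define a measure $K\le n(1+L/2)$ of the central path and analyse three variants of the algorithm of [7]. All of them start from a strictly feasible point near the path.

- The basic variant changes only the update of the barrier parameter. It needs at most $1+\min\{(9+7\sqrt n)L,\ 12L+50\sqrt{KL}\}$ iterations.
- Variant A adds two centering steps and an affine-scaling step. It needs $O(\min\{\sqrt{KL},\,K\log(2+L/K)\})$ iterations.
- Variant T uses the trust-region step of [9] instead of the affine-scaling step. It needs $O(\min\{\sqrt{KL},\,K\})$ iterations.

Variant T also finds an exact solution within the bound (1) **without the factor $\sqrt n$**, and hence in $O(mn\log(n\kappa^*))$ iterations.

These are iteration counts in exact real arithmetic, and no improvement in running time is claimed. When $K$ is of order $nL$, the bounds have the classical order. Straight line complexities can be exponential [1, 2], so the bounds are not strongly polynomial.

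Several tools are taken from earlier work. Counting iterations by an integral along the path, and the differential equation for the projector, go back to [18]. Identity (12) with $N=\emptyset$ underlies the length estimates of Nesterov and Nemirovski [14]. From [2] we take the idea of cutting the path into pieces on which $x_i$ or $s_i$ is almost constant, and of charging the work to changes of this pattern. There each charge costs $O(\sqrt n\log(n/\eta))$ iterations. The new ingredient is the integral estimate of Lemma 6, which together with Lemma 7 shows that the factor $\sqrt n$ is not needed on average.

Section 2 fixes the notation, and Sect. 3 introduces $K$. The algorithm is described in Sect. 4 and analysed in Sect. 5. Section 6 gives an example on which the bound $O(K)$ is attained, and Sect. 7 concludes.

## 2 The linear optimization problem

We study the pair
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$
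where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. A feasible triple $(x,y,s)$ is strictly feasible if $x,s>0$. The common optimal value is denoted by $z^*$.

Operations on vectors are componentwise, and $e$ is the all-one vector. For $N\subseteq\{1,\dots,n\}$, the complement of $N$ is always denoted by $B$. We write $1_N$ for the indicator vector of $N$ and $u_N$ for the corresponding subvector of $u$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. All constants in $O(\cdot)$ are absolute.

Instead of the proximity measure of [7] we use
$$\delta(x,s;\mu)=\Big\|\frac{xs}\mu-e\Big\|.$$
Throughout, we assume that a strictly feasible $(x^0,y^0,s^0)$ and a number $\mu^0>0$ are given with
$$\delta(x^0,s^0;\mu^0)\le\tfrac1{10}.\tag{2}$$
This covers the case $x^0=s^0=e$, $\mu^0=1$ considered in [7].

The central path then exists [16]. For $t\in\mathbb R$, let $(x(t),y(t),s(t))$ be the unique strictly feasible triple with
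$$x(t)s(t)=\mu^0\exp(-t)\,e.$$
It depends smoothly on $t$. We call $t=\log(\mu^0/\mu)$ the *time* corresponding to $\mu$.

## 3 A complexity measure for the central path

For an index $i$, define the cost of an interval $[t,t']$ as
$$1+\max\Big\{0,\ \log\min\Big\{\frac{x_i(t)}{x_i(t')},\frac{s_i(t)}{s_i(t')}\Big\}\Big\}.$$
Thus an interval is cheap, however long it is, if one of $x_i$ and $s_i$ does not decrease much. For $T>0$, let $K_i(T)$ be the infimum of the total cost over all subdivisions of $[0,T]$ into finitely many intervals. Put
$$K(T)=\sum_{i=1}^nK_i(T),\qquad K_\infty=\sup_{T>0}K(T).$$

We compare these numbers with two known measures. Following [2], let
$$f_i(g)=\max\{x_i:\ Ax=b,\ x\ge0,\ c^Tx-z^*\le g\}.$$
For $0<\eta\le1$, the straight line complexity $\mathrm{SLC}_\eta(f_i)$ is the least number of pieces of a continuous piecewise affine function $\ell$ with $\eta f_i\le\ell\le f_i$ on $(0,n\mu^0]$.

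A nonzero vector of $\ker A$ is *elementary* if its support is minimal. The circuit imbalance $\kappa$ is the largest ratio $|h_i/h_j|$ of two nonzero entries of an elementary vector $h$. Its infimum over all positive scalings of the columns of $A$ is $\kappa^*$ [3].

Parts (ii)–(iv) below adapt arguments from [2, 4].

**Proposition 1** *The following estimates hold.*

(i) $n\le K(T)\le n(1+T/2)$.

(ii) $K_\infty\le2\big(1+\log\frac{4n}\eta\big)\sum_i\mathrm{SLC}_\eta(f_i)$ *for every* $0<\eta\le1$.

(iii) $K_\infty=O(mn\log(n\kappa^*))$.

(iv) *Let $0<\nu\le1$. Suppose that along a feasible polygonal curve with $M$ segments the gap $x^Ts$ decreases strictly from $n\mu^0$ to $0$, and $xs\ge\nu(x^Ts/n)e$. Then $K_\infty=O(nM\log(n/\nu))$.*

*Proof* (i) Every interval costs at least 1. For the single interval $[0,T]$, the product of the two ratios is $\exp(T)$.

(ii) Let $(x,y,s)$ be strictly feasible with $x^Ts=g$. Every $\hat x$ admissible in the definition of $f_i(g)$ satisfies $\hat x^Ts=(c^T\hat x-z^*)+(z^*-b^Ty)\le2g$. Hence
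$$x_i\le f_i(g)\le2g/s_i.\tag{3}$$
On the central path, with $g=n\mu^0\exp(-t)$, this gives $f_i(g)/(2n)\le x_i(t)\le f_i(g)$.

Take $\ell$ as in the definition of $\mathrm{SLC}_\eta(f_i)$. If $t<t'$ correspond to $g>g'$, then
$$\frac{x_i(t)}{x_i(t')}\le\frac{2n}\eta\cdot\frac{\ell(g)}{\ell(g')},\qquad\frac{s_i(t)}{s_i(t')}\le\frac{2n}\eta\cdot\frac{\ell(g')/g'}{\ell(g)/g}.$$
Consider a piece on which $\ell(g)=\alpha+\beta g$. If $\beta\le0$, the last factor of the first bound is at most 1. If $\alpha\le0$, the same holds for the second bound. Otherwise we split the piece at $g=\alpha/\beta$. Below this point $\alpha\le\ell(g)\le2\alpha$, and above it $\beta\le\ell(g)/g\le2\beta$. So each piece contributes at most two intervals, each of cost at most $1+\log(4n/\eta)$.

(iii) Let $x^*$ be a basic optimal solution and $s^*$ an optimal dual slack vector. Then $c^Tx-z^*=(s^*)^Tx$ for feasible $x$. Fix $i$. Let $H$ be the finite set of elementary vectors $h$ with $h_i=1$ and with $h_j\ge0$ whenever $x_j^*=0$. For $h\in H$ define the following elements of $(0,\infty]$:
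$$\alpha_h=\min\{x_j^*:h_j<0\},\qquad\beta_h=1/\big((s^*)^Th\big).$$
For $g>0$ put
$$\hat f(g)=\max\Big\{x_i^*,\ \max_{h\in H}\min\{\alpha_h,\beta_hg\}\Big\}.$$
For $0\le\lambda\le\min\{\alpha_h,\beta_hg\}/\kappa$, the point $x^*+\lambda h$ is admissible for $f_i(g)$. Hence $\hat f/\kappa\le f_i$.

Conversely, let $x$ be admissible. Then $x-x^*$ is a sum of at most $n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $x-x^*$ [15]. Each term has a nonnegative inner product with $s^*$. A term with positive $i$-th entry therefore equals $\lambda h$ with $h\in H$, $\lambda\le\kappa\alpha_h$ and $\lambda\le\beta_hg$. It follows that $f_i\le2n\kappa\hat f$.

The function $\hat f$ is positive, continuous and nondecreasing. Each of its pieces is either a multiple of $g$, or a constant equal to one of the at most $m$ positive entries of $x^*$. Two different pieces of the first type cannot be adjacent, so there are at most $2m+1$ pieces. Thus $\mathrm{SLC}_\eta(f_i)\le2m+1$ for $\eta=1/(2n\kappa^2)$. Now apply (ii), and note that scaling the variables does not change $K_\infty$.

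(iv) Along the curve, $x_i$ is a piecewise affine function of the gap with at most $M$ pieces. By (3), $x_i\le f_i(g)\le2nx_i/\nu$. Apply (ii) with $\eta=\nu/(2n)$. □

## 4 Search directions and the adaptive algorithm

Let $(x,y,s)$ be strictly feasible, $\mu>0$ and $w=xs/\mu$. The subspaces
$$\{h/x:\ Ah=0\}\quad\text{and}\quad\{k/s:\ k\in\operatorname{im}A^T\}$$
are orthogonal complements for the inner product with norm $\|u\|_w=\|\sqrt w\,u\|$. Let $\Pi$ be the corresponding projector onto the first subspace. For $\rho\in\mathbb R^n$, the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=xs\rho\tag{4}$$
satisfies $\Delta x/x=\Pi\rho$ and $\Delta s/s=\rho-\Pi\rho$.

The direction of Darvay and Takács [7] for the target $(1-\theta)\mu$ is obtained with
$$\rho=\frac{e-v^2}{2v^2-e},\qquad v=\sqrt{\frac{xs}{(1-\theta)\mu}}.\tag{5}$$
A *Newton step with parameter $\theta$* adds the full solution of (4) and (5) to $(x,y,s)$, and replaces $\mu$ by $\mu/(1+\theta)$. This update is chosen because, from a central point, the step divides the gap by exactly $1+\theta$.

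To select $\theta$, we compute
$$q=\Pi e,\qquad N=\{i:q_i>1/2\},\qquad\sigma=\|q-1_N\|.\tag{6}$$
This requires one more right-hand side in (4). The number $\sigma$ is the distance from $q$ to $\{0,1\}^n$.

For $v>e/\sqrt2$, formula (5) gives $\rho>-e/2$. A Newton step therefore cannot halve the gap, and bounds that grow more slowly than $L$ require another kind of step.

Let $\gamma=1/40$. Consider $h\in\ker A$ and $k=-A^Tl$ such that
$$\|h_B/x_B\|\le\gamma,\qquad\|k_N/s_N\|\le\gamma,\tag{7}$$
and put
$$\lambda=\frac1\gamma\max\Big\{\Big\|\frac{x_N+h_N}{x_N}\Big\|,\ \Big\|\frac{s_B+k_B}{s_B}\Big\|\Big\}.\tag{8}$$
If $\lambda<1$, the *long step* adds $(1-\lambda)(h,l,k)$ to $(x,y,s)$ and replaces $\mu$ by $\lambda\mu$. We use two choices of $h$ and $k$.

- **Variant A** takes the affine-scaling direction $h=-xq$, $k=-s(e-q)$. Then $\lambda\le\sigma/\gamma$, and (7) holds whenever $\lambda<1$.
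- **Variant T** minimizes each of the two norms in (8) subject to (7). These are convex trust-region subproblems of the type introduced in [9]. Their level sets are compact, so the minima are attained.

The algorithm is shown in Fig. 1.

```
Input: ε ≥ 0 and a strictly feasible (x⁰, y⁰, s⁰) with μ⁰ satisfying (2).
begin
  x := x⁰; y := y⁰; s := s⁰; μ := μ⁰;
  while xᵀs > ε do begin
    compute σ from (6);
    make a Newton step with parameter θ = 1/(8(1+σ));
    if variant A or variant T is used then begin
      make two Newton steps with parameter 0;
      compute q and N from (6), and then h, k and λ;
      if λ < 1 then make the long step;
    end
  end
end.
```
**Fig. 1** Adaptive primal–dual algorithm. The basic variant skips the conditional block

## 5 Analysis of the algorithm

The first lemma shows that the Newton steps are well defined and preserve proximity.

**Lemma 1** *Let $(x,y,s)$ be strictly feasible, $\delta=\delta(x,s;\mu)\le1/10$ and $0\le\theta\le1/(8(1+\sigma))$. Then the Newton step with parameter $\theta$ is strictly feasible, and the new proximity satisfies*
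$$\delta_+\le1.25\,\delta(2\theta+\delta)+1.1\big(\theta(1+\sigma)+0.9\,\delta\big)^2\le\tfrac1{10}.$$
*Two further steps with parameter $0$ reduce the proximity to at most $1/500$.*

*Proof* Put $\zeta=w-e$ and $\alpha=\theta/(1+\theta)$. We have $v^2\ge0.9e$, and (5) becomes
$$\rho=-\frac{\theta e+\zeta}{(1+\theta)e+2\zeta}=-\alpha e+\bar\rho,\qquad\bar\rho=-\frac{1-\theta}{1+\theta}\cdot\frac{\zeta}{(1+\theta)e+2\zeta}.$$
In particular, $\|\bar\rho\|_w\le1.25\sqrt{1.1}\,\delta/(1+\theta)$. With $u=\Pi\bar\rho$ and $\bar u=\bar\rho-u$, we get
$$\frac{\Delta x}x=-\alpha q+u,\qquad\frac{\Delta s}s=-\alpha(e-q)+\bar u,\qquad\|u\|_w^2+\|\bar u\|_w^2=\|\bar\rho\|_w^2.$$
The entries of $q$ and $e-q$ are at most $1+\sigma$ in absolute value. So those of $\Delta x/x$ and $\Delta s/s$ are at most $1/8+\|\bar\rho\|_w/\sqrt{0.9}<1$ in absolute value. This proves strict feasibility.

Since $\|q(e-q)\|\le\sigma(1+\sigma)$, we also have
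$$\begin{aligned}\Big\|w\frac{\Delta x\Delta s}{xs}\Big\|&\le1.1\alpha^2\sigma(1+\sigma)+\sqrt{1.1}\,\alpha(1+\sigma)(\|u\|_w+\|\bar u\|_w)+\|u\|_w\|\bar u\|_w\\&\le\Big(\sqrt{1.1}\,\alpha(1+\sigma)+\frac{\|\bar\rho\|_w}{\sqrt2}\Big)^2\le\frac{1.1\big(\theta(1+\sigma)+0.9\delta\big)^2}{(1+\theta)^2}.\end{aligned}$$
From $x_+s_+=xs(e+\rho)+\Delta x\Delta s$ and $\mu_+=\mu/(1+\theta)$ it follows that
$$\frac{x_+s_+}{\mu_+}-e=\frac{2\theta\zeta+(1+\theta)\zeta^2}{(1+\theta)e+2\zeta}+(1+\theta)\,w\frac{\Delta x\Delta s}{xs}.$$
The first term has norm at most $1.25\,\delta(2\theta+\delta)$. This gives the stated estimate, whose value is at most $0.044+0.051<0.1$.

For $\theta=0$ we get $\delta_+\le2.2\delta^2$. Two such steps give proximities at most $0.022$ and $0.0011$. □

Next we treat the long step.

**Lemma 2** *Let $(x,y,s)$ be strictly feasible with $\delta(x,s;\mu)\le1/500$. Suppose that (7) holds and $\lambda<1$. For every positive $\lambda'\in[\lambda,1]$, the point $(x,y,s)+(1-\lambda')(h,l,k)$ is strictly feasible and has proximity at most $1/10$ with respect to $\lambda'\mu$. If $\lambda=0$, the long step gives a strictly complementary optimal solution.*

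*Proof* We have $x+(1-\lambda')h=\lambda'x+(1-\lambda')(x+h)$, and likewise for $s$. By (7) and (8), the new vectors can be written as
$$(1_B+\lambda'1_N)\,x\,(e+a)\quad\text{and}\quad(\lambda'1_B+1_N)\,s\,(e+\bar a),\qquad\|a\|,\|\bar a\|\le\sqrt2\,\gamma.$$
They are positive, and their proximity is
$$\|w(e+a)(e+\bar a)-e\|\le1.002(1+\sqrt2\,\gamma)^2-1<0.1.$$
If $\lambda=0$, then $x+h$ vanishes on $N$ and is positive on $B$, while $s+k$ vanishes on $B$ and is positive on $N$. □

Hence every iteration starts with proximity at most $1/10$. The following standard estimate compares an iterate with the central point.

**Lemma 3** *Let $(x,y,s)$ be strictly feasible with $\delta=\delta(x,s;\mu)<1/2$, and let $t$ be the time of $\mu$. Then $a=x/x(t)-e$ and $\bar a=s/s(t)-e$ have norm at most $\delta/(1-2\delta)$.*

*Proof* We have $a^T\bar a=0$ and $(e+a)(e+\bar a)=w$. The second equation gives $a\bar a=(w-e)a-wa^2/(e+a)$. Summing the entries, we obtain
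$$\frac{(1-\delta)\|a\|^2}{1+\|a\|}\le\sum_i\frac{w_ia_i^2}{1+a_i}=(w-e)^Ta\le\delta\|a\|.$$
This proves the bound for $a$. The argument for $\bar a$ is the same. □

We now turn to the central path. Let $P=P(t)$ be the orthogonal projector onto $\{h/x(t):Ah=0\}$, and put
$$Q=I-P,\qquad R=P-Q,\qquad p=Pe.$$
A dot denotes differentiation with respect to $t$. On the path we have $\dot x/x+\dot s/s=-e$, and the two terms lie in the ranges of $P$ and $Q$, respectively. Thus
$$\dot x/x=-p,\qquad\dot s/s=-(e-p).\tag{9}$$

For an arbitrary $N\subseteq\{1,\dots,n\}$ define
$$\xi=p-1_N,\qquad J=\operatorname{diag}(1_B-1_N),\qquad C=RJ-JR,\qquad S=\tfrac12(RJ+JR).$$
Let $Z=(\xi,\ C)\in\mathbb R^{n\times(n+1)}$, and put
$$\omega_N(t)=\|Z\|_F=\big(\|\xi\|^2+\|C\|_F^2\big)^{1/2},\qquad\omega(t)=\min_N\omega_N(t).$$
The matrices $R$ and $J$ are symmetric and orthogonal. Therefore $S$ is symmetric, $\|S\|\le1$ and $S^2=I-C^TC/4$.

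The next lemma shows that $\omega$ controls the step length.

**Lemma 4** *Let $(x,y,s)$ be strictly feasible with $\delta(x,s;\mu)\le1/10$, and let $t$ be the time of $\mu$. Then $\|q-1_N\|\le\frac54\omega_N(t)$ for every $N$. In particular, $\sigma\le\frac54\omega(t)$.*

*Proof* Take $a$ and $\bar a$ from Lemma 3. Then $Pa=a$, $Q\bar a=\bar a$ and $\|a\|,\|\bar a\|\le1/8$. Put $\tilde x=e+a$ and $\tilde s=e+\bar a$, so that $w=\tilde x\tilde s$.

The vector $P(\tilde x1_N)/\tilde x$ lies in the range of $\Pi$. Consequently,
$$\|1_N-\Pi1_N\|_w\le\big\|\sqrt{\tilde s/\tilde x}\;Q(\tilde x1_N)\big\|\le\sqrt{9/7}\,\big(\|Q1_N\|+\|C\|/32\big),$$
where we used $Q\operatorname{diag}(1_N)P=QCP/4$. Exchanging the primal and dual roles gives
$$\|\Pi1_B\|_w\le\sqrt{9/7}\,\big(\|P1_B\|+\|C\|/32\big).$$
The decompositions $q-1_N=\Pi1_B-(1_N-\Pi1_N)$ and $\xi=P1_B-Q1_N$ are orthogonal in the respective inner products. Since $w\ge0.9e$, we conclude that
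$$\|q-1_N\|\le\sqrt{10/7}\,\big(\|\xi\|+\sqrt2\,\|C\|/32\big)\le\tfrac54\omega_N.\qquad□$$

We also need the evolution of these quantities along the path.

**Lemma 5** *Fix $N$ and let $\Xi=\operatorname{diag}(\xi)$. Then*
$$\dot R=\tfrac12CR+\Xi-R\Xi R,\tag{10}$$
$$\|\dot Z-SZ\|_F\le2\omega_N^2,\qquad\|\dot S\|\le3\omega_N.\tag{11}$$
*Moreover, $|\dot\omega_N|\le\omega_N+2\omega_N^2$ almost everywhere, and $1/(1+\omega)$ is Lipschitz continuous with constant $2$.*

*Proof* Let the columns of $W_0$ be a basis of $\ker A$. Put $W=\operatorname{diag}(x(t))^{-1}W_0$ and $D=\operatorname{diag}(p)$. By (9), $\dot W=DW$. Differentiating $P=W(W^TW)^{-1}W^T$ gives
$$\dot P=QDP+PDQ,\qquad\text{and so}\qquad\dot R=D-RDR.$$
Since $D=(I-J)/2+\Xi$ and $RJR-J=CR$, this is (10).

Using $Qp=0$ and $p(e-p)=J\xi-\xi^2$, we obtain
$$\dot\xi=\dot Pe=Q(p^2)+P\big(p(e-p)\big)=R\big(p(e-p)\big)=S\xi+\tfrac12C\xi-R\Xi\xi.$$
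The matrices $J$ and $\Xi$ commute, so (10) also yields
$$\dot C=\tfrac12\big((RJ)^2-(JR)^2\big)-(R\Xi RJ-JR\Xi R)=SC-R\Xi C-C\Xi R.$$
Hence $\|\dot\xi-S\xi\|\le2\omega_N\|\xi\|$ and $\|\dot C-SC\|_F\le2\omega_N\|C\|_F$. This proves the first inequality in (11). The second follows from $\|\dot S\|\le\|\dot R\|\le\|C\|/2+2\|\xi\|$.

Finally, $\omega_N$ is locally Lipschitz continuous and $|\dot\omega_N|\le\|\dot Z\|_F\le\omega_N+2\omega_N^2$. So each $1/(1+\omega_N)$ has Lipschitz constant 2, and the same holds for their maximum $1/(1+\omega)$. □

The following estimate is the main step of the analysis.

**Lemma 6** *For every $T>0$,*
$$\int_0^T\omega(t)^2\,dt\le17K(T).$$

*Proof* Choose a subdivision of $[0,T]$ for each index. Let $r$ be the total number of intervals and $\Gamma$ their total cost. On each interval of index $i$, put $i$ into $B$ if the minimum in the cost is attained by the ratio for $x_i$, and into $N$ otherwise. This defines a piecewise constant set $N=N(t)$. Indices change sides at most $r-n$ times in total.

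The entries of $p(e-p)=J\xi-\xi^2$ sum to $(Pe)^TQe=0$. Together with (9), this gives, between the changes of $N$,
$$\|\xi\|^2=\sum_{i\in B}p_i+\sum_{i\in N}(1-p_i)=-\frac d{dt}\Big(\sum_{i\in B}\log x_i+\sum_{i\in N}\log s_i\Big).\tag{12}$$
Integrating separately for each index over its intervals, we obtain
$$\int_0^T\|\xi\|^2dt\le\Gamma-r.\tag{13}$$

To bound $C$, consider $\Phi=\operatorname{tr}(RJ)$. Since $\|C\|_F^2=2n-2\operatorname{tr}((RJ)^2)$, we have $\operatorname{tr}(CRJ)=-\|C\|_F^2/2$. Hence (10) gives, between the changes of $N$,
$$\dot\Phi=-\tfrac14\|C\|_F^2-\operatorname{tr}(\Xi CR)\le-\tfrac14\|C\|_F^2+\|\xi\|\,\|C\|_F\le-\tfrac18\|C\|_F^2+2\|\xi\|^2.$$
We have $|\Phi|\le n$. When index $i$ changes sides, $\Phi$ jumps by $2|R_{ii}|\le2$ in absolute value. Therefore
$$\frac18\int_0^T\|C\|_F^2\,dt\le2n+2(r-n)+2(\Gamma-r)=2\Gamma.$$
Combining this with (13) and $\omega(t)\le\omega_{N(t)}(t)$, we get $\int_0^T\omega^2dt\le17\Gamma$. Take the infimum over the subdivisions. □

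Put $\bar\omega=10^{-3}$. If $\omega$ stays below this threshold on an interval, then it is exponentially small away from the endpoints.

**Lemma 7** *Suppose that $\omega\le\bar\omega$ on $[t_1,t_2]$. Then one set $N$ satisfies $\omega=\omega_N$ on the whole interval, and*
$$\omega(t)\le2\bar\omega\exp\big(-\tfrac12\min\{t-t_1,t_2-t\}\big),\qquad\int_{t_1}^{t_2}\omega\,dt\le8\bar\omega.$$

*Proof* A minimizing set satisfies $\|p-1_N\|\le\bar\omega$. So it equals $\{i:p_i>1/2\}$, and it is constant by the continuity of $p$.

Let $F=\operatorname{tr}(Z^TSZ)$, so that $|F|\le\omega^2$. From (11) and $S^2=I-C^TC/4$ we get
$$\Big|\frac d{dt}\omega^2-2F\Big|\le4\omega^3,\qquad\dot F\ge2\|SZ\|_F^2-7\omega^3\ge\big(2-\tfrac12\omega^2-7\omega\big)\omega^2\ge\omega^2.$$
Thus $G_\pm=\omega^2\pm2F$ satisfy $\dot G_+\ge G_+$ and $\dot G_-\le-G_-$. Both are at most $3\bar\omega^2$ at the endpoints. Hence
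$$G_+(t)\le3\bar\omega^2\exp(t-t_2),\qquad G_-(t)\le3\bar\omega^2\exp(t_1-t).$$
Since $\omega^2=(G_++G_-)/2$, the first estimate follows. Integrating it gives the second. □

For $T>0$ let
$$E=\{0,T\}\cup\{t\in[0,T]:\omega(t)\ge\bar\omega\}.$$
Let $d(t)$ be the distance from $t$ to $E$, and put $\Omega=\{t\in[0,T]:d(t)\le3\}$. A component of $[0,T]\setminus E$ of length greater than 4 is called a *quiet interval*. Lemma 7 applies to its closure.

**Lemma 8** *We have $\int_\Omega(1+\omega)\,dt=O(K(T))$, and there are $O(K(T))$ quiet intervals.*

*Proof* By Lemma 5, $|\dot\omega_N|\le2\omega_N$ as long as $\omega_N\le1/2$. So $\omega(t)<\bar\omega\exp(-6)$ implies $\omega<\bar\omega$ on $[t-3,t+3]$. It follows that $\omega\ge\bar\omega\exp(-6)$ on $\Omega\cap(3,T-3)$. By Lemma 6, the measure of $\Omega$ is at most
$$6+17\exp(12)\,\bar\omega^{-2}K(T)=O(K(T)).$$
The first claim follows from $1+\omega\le2+\omega^2$ and Lemma 6. The second holds because each quiet interval meets $\Omega$ in a set of measure at least 4. □

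The last lemma measures the progress of one iteration.

**Lemma 9** *Suppose that an iteration starts at time $t$ and its first Newton step ends at time $t'$. Then*
$$\frac1{9+7\sqrt n}\le t'-t\le\frac18,\qquad\int_t^{t'}(1+\omega)\ge\frac1{12}.$$

*Proof* We have $t'-t=\log(1+\theta)$. This lies between $\theta/(1+\theta)=1/(9+8\sigma)$ and $\theta\le1/8$. From $\|q\|_w^2+\|e-q\|_w^2=\|e\|_w^2\le1.1n$ we obtain
$$\sigma\le\min\{\|q\|,\|e-q\|\}\le\sqrt{1.1n/1.8}<\tfrac78\sqrt n,$$
which proves the first claim.

By Lemma 4, $t'-t\ge\Delta$, where $\Delta=1/(10(1+\omega(t)))$. By Lemma 5, $1/(1+\omega)\le10\Delta+2\Delta$ on $[t,t+\Delta]$. This proves the second claim. □

We can now bound the number of iterations.

**Theorem 1** *Suppose that the starting point is strictly feasible and satisfies (2). Let $0<\epsilon\le n\mu^0$, $L=\log(2n\mu^0/\epsilon)$ and $K=K(L)$. Then each variant of the algorithm in Fig. 1 finds a feasible triple with $x^Ts\le\epsilon$ after at most*
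$$1+\min\big\{(9+7\sqrt n)L,\ \ 12L+50\sqrt{KL}\big\}$$
*iterations.*

*Proof* Every iteration starts with $\epsilon<x^Ts\le1.1n\mu$, and hence at a time smaller than $L$. Time never decreases. So, apart from the last iteration, the intervals $[t,t']$ of Lemma 9 lie in $[0,L]$ and do not overlap. Their number is at most $(9+7\sqrt n)L$. By the Cauchy–Schwarz inequality and Lemma 6, it is also at most
$$12\int_0^L(1+\omega)\,dt\le12L+12\sqrt{17KL}\le12L+50\sqrt{KL}.\qquad□$$

**Theorem 2** *Under the assumptions of Theorem 1, variant A needs*
$$O\big(\min\{\sqrt{KL},\ K\log(2+L/K)\}\big)$$
*iterations, and variant T needs $O(\min\{\sqrt{KL},K\})$ iterations. If variant T is run from the same starting point with $\epsilon=0$, it stops at a strictly complementary optimal solution after $O(K_\infty)$ iterations.*

*Proof* Fix $T>0$. We count the iterations that start at a time $t<T$.

First consider those with $d(t)\le2$. Except possibly for the last one, their intervals $[t,t']$ lie in $\Omega$. By Lemmas 8 and 9, there are $O(K(T))$ of them.

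Now let $d(t)>2$. Then $t$ lies in a quiet interval $(t_1,t_2)$. The long step is computed at time $t'$, which lies in the same interval and satisfies $d(t')>1$. Let $N$ be the set from Lemma 7. By Lemmas 4 and 7,
$$\|q-1_N\|\le2.5\,\bar\omega\exp(-d(t')/2)<\tfrac12.\tag{14}$$
Hence (6) selects exactly this set $N$.

*Variant A.* By (14), $\lambda\le40\sigma\le\exp(-d(t')/2)$. So the next iteration, if there is one, starts no earlier than
$$t'+d(t')/2\ge t+d(t)/2.$$
In the left half of the quiet interval, $t-t_1$ grows by a factor of at least $3/2$. In the right half, $t_2-t$ is at least halved. Thus $O(\log(t_2-t_1))$ iterations with $d(t)>2$ start in this interval.

If there are $r\ge1$ quiet intervals, the concavity of the logarithm bounds the total by $O(r\log(2+T/r))$. The function $r\log(2+T/r)$ increases with $r$, and $r=O(K(T))$. Hence $O(K(T)\log(2+T/K(T)))$ iterations start before time $T$.

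*Variant T.* Put $\hat\lambda=\exp(t'-t_2)<\exp(-1)$ and $u=\int_{t'}^{t_2}\xi$. Lemma 7 gives $\|u\|\le0.008$, and (9) gives
$$x(t_2)=(1_B+\hat\lambda1_N)\,x(t')\exp(-u),\qquad s(t_2)=(\hat\lambda1_B+1_N)\,s(t')\exp(u).$$
By Lemmas 1 and 3, the current primal iterate is $x=x(t')(e+a)$ with $\|a\|\le1/498$. Therefore $x(t_2)=(1_B+\hat\lambda1_N)\,x\,(e+z)$, where
$$\|z\|=\Big\|\frac{\exp(-u)-e-a}{e+a}\Big\|\le0.011.$$
The vector $\hat h=(x(t_2)-x)/(1-\hat\lambda)$ belongs to $\ker A$ and satisfies
$$\frac{\hat h_B}{x_B}=\frac{z_B}{1-\hat\lambda},\qquad\frac{x_N+\hat h_N}{x_N}=\frac{\hat\lambda z_N}{1-\hat\lambda}.$$
Since $0.011/(1-\hat\lambda)<\gamma$, it is admissible in (7), and its norm in (8) is at most $\gamma\hat\lambda$. The same holds for $\hat k=(s(t_2)-s)/(1-\hat\lambda)$.

By minimality, $\lambda\le\hat\lambda$. So the long step either reaches a time at least $t_2$ or ends the algorithm. At most one iteration with $d(t)>2$ starts in each quiet interval. Hence $O(K(T))$ iterations start before time $T$.

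For $\epsilon>0$ take $T=L$. If $L\ge K$, both bounds just obtained are $O(\sqrt{KL})$. If $L<K$, the bound $O(\sqrt{KL})$ follows from Theorem 1.

For $\epsilon=0$, variant T starts $O(K_\infty)$ iterations before time $T$, uniformly in $T$. Since $K_\infty$ is finite by Proposition 1, the algorithm stops. It can only do so after a long step with $\lambda=0$, and Lemma 2 completes the proof. □

Combining the two theorems with Proposition 1 gives bounds in terms of the known measures.

**Corollary 1** *Suppose that the starting point is strictly feasible and satisfies (2). Then variant T with $\epsilon=0$ finds an optimal solution in*
$$O\Big(\inf_{0<\eta\le1}\ \log\frac n\eta\,\sum_{i=1}^n\mathrm{SLC}_\eta(f_i)\Big)$$
*iterations, and also in $O(mn\log(n\kappa^*))$ iterations. With $\epsilon$ and $L$ as in Theorem 1, the basic variant needs $O\big(L+\sqrt{mnL\log(n\kappa^*)}\big)$ iterations, and variant A needs $O\big(mn\log(n\kappa^*)\log(2+L)\big)$ iterations.*

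The same lemmas bound the curvature integral of [18], for which Monteiro and Tsuchiya [13] proved the estimate $O(n^{3.5}\log(n\kappa^*))$.

**Corollary 2** *We have*
$$\int_0^\infty\|p(e-p)\|^{1/2}\,dt=O(K_\infty)=O(mn\log(n\kappa^*)).$$

*Proof* Fix $T$. The integrand is at most $\sqrt{\omega+\omega^2}\le1+\omega$, so its integral over $\Omega$ is $O(K(T))$. The rest of $[0,T]$ is covered by $O(K(T))$ quiet intervals. By Lemma 7, each of them contributes $O(1)$. Let $T\to\infty$. □

## 6 A tight example

Suppose that the wide neighbourhood $xs\ge\nu(x^Ts/n)e$ can be traversed with $M$ segments as in Proposition 1(iv). Then variant T needs $O(nM\log(n/\nu))$ iterations, whereas (1) gives $O(n^{1.5}M\log(n/\nu))$. We show that the factor $n$ cannot be reduced for methods whose steps stay in the narrow neighbourhood
$$\mathcal N=\{(x,y,s)\text{ strictly feasible}:\ \delta(x,s;\mu)\le1/10\text{ for some }\mu>0\}.$$

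**Proposition 2** *For every $n=4r$ there is an instance with $\mu^0=1$ and $K_\infty=O(n)$ that satisfies the hypothesis of Proposition 1(iv) with $M=1$ and $\nu=1/10$, and has the following properties. Every polygonal curve in $\mathcal N$ from the starting point to a sufficiently small gap has at least $n/4$ segments. Variant T with $\epsilon=0$ makes at least $n/16$ iterations.*

*Proof* For $\tau>0$ consider the problem
$$\min\{x_3+x_4:\ x_1+x_2=1,\ \ x_3-x_4-\tau x_1=-\tau/20,\ \ x\ge0\}.$$
Its dual slacks are $s=(\tau y_2-y_1,\,-y_1,\,1-y_2,\,1+y_2)$. Dividing $x_3,x_4,s_1,s_2$ by $\tau$ shows that the central values of $x_1,x_2,s_3,s_4$ depend only on $\mu/\tau$. On the central path,
$$y_2=\frac\mu\tau\Big(\frac1{x_1}-\frac1{x_2}\Big),\qquad2|y_2|\le\Big|\frac1{s_3}-\frac1{s_4}\Big|=\frac{|x_3-x_4|}\mu\le\frac\tau\mu.$$
As $\mu/\tau\to0$, the entry $x_1$ tends to its unique optimal value $1/20$, and so $y_2\to0$. As $\mu/\tau\to\infty$, we get $y_2\to0$ and $x_1\to1/2$. Hence $x_1,x_2,s_3,s_4$ stay between two positive absolute constants. Choose an absolute constant $\Lambda\ge6$ such that $x_1\le0.1$ for $\mu/\tau\le2/\Lambda$, and $x_1\ge0.4$ for $\mu/\tau\ge\Lambda/2$.

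Take the direct sum of $r$ such problems with $\tau_j=\Lambda^{-3j}$, $j=1,\dots,r$, and start at the central point for $\mu^0=1$. One interval per index gives $K_\infty=O(n)$. A segment as in Proposition 1(iv) is obtained by taking, in every block,
$$x=(1/20,\,19/20,\,\mu,\,\mu),\qquad s=(2\mu,\,2\mu,\,1,\,1),\qquad0\le\mu\le1.$$

Write $\bar\mu=x^Ts/n$, and consider the disjoint windows $[\tau_j/\Lambda,\,5\Lambda\tau_j]$. At a point of $\mathcal N$ we have $0.9\mu\le\bar\mu\le1.1\mu$. By Lemma 3, the entry $x_1$ of block $j$ is at most $0.12$ when $\bar\mu=\tau_j/\Lambda$, and at least $0.35$ when $\bar\mu=\Lambda\tau_j$.

Both $x_1$ and $\bar\mu$ are affine along a feasible segment. If $\bar\mu$ covered the whole window on a segment in $\mathcal N$, then at $\bar\mu=5\Lambda\tau_j$ we would have $x_1\ge0.35+4\cdot0.23>1$. This is impossible, so the curve has a vertex in every window.

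By Lemma 2, a long step lies in $\mathcal N$, apart from a possible optimal endpoint. A Newton step cannot halve the gap. So neither kind of step crosses a whole window, and an iteration makes at most four steps. □

## 7 Conclusion

With an adaptive update parameter, the algorithm of Darvay and Takács needs $O(L+\sqrt{KL})$ iterations from a nearly central feasible start. This is never of larger order than $\sqrt n\,L$, and the coefficient of the term linear in $L$ no longer depends on $n$. Adding trust-region steps gives an exact solution in $O(K_\infty)$ iterations. This improves (1) by a factor $\sqrt n$ and yields the bound $O(mn\log(n\kappa^*))$.

The constants in Theorem 2 are large and have not been optimized, and we have made no numerical experiments. We do not know whether the order $mn$ in the last bound is best possible.
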